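\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbf R}}
\newcommand{\Prob}{{\mathcal P}}
\newcommand{\QED}{\hfill QED\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Isodiametric moment bounds]{A short proof of the isodiametric bound for recentered moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $v\ge 0$ be convex and strictly increasing. Lim and McCann showed that a probability measure $\mu$ on $\R^n$ whose support has diameter at most $d>0$ satisfies $\inf_z\int v(|x-z|)\,d\mu\le v(r_nd)$, where $r_n^2=n/(2n+2)$. We derive this bound and its cases of equality from the first-order condition for the center $z$ and the expansion of one double integral. The proof needs no enclosing ball, minimax theorem, reduction to $n+1$ points or induction on dimension.

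Every extremal measure lives on the vertices of a regular simplex. The assertion of Lim and McCann that its masses must be equal holds precisely when $v$ is differentiable at $r_nd$, which includes all $p$-th moments with $1\le p<\infty$. For the remaining $v$ we determine which masses occur.
\end{abstract}
\maketitle

\noindent\emph{MSC2020 Classification 60E15, 52A40}

\section{Introduction}

This note is about how dispersed a probability measure can be when the diameter of its support is prescribed. Write $\Prob(K)$ for the Borel probability measures on $K\subseteq\R^n$, where $n\ge1$. If $\mu\in\Prob(\R^n)$ has compact support $\spt\mu$ and $V:\R^n\to[0,\infty)$ is convex, set
\begin{equation}\label{VVar}
\bar x(\mu):=\int x\,d\mu(x),\qquad
\Var_V(\mu):=\inf_{z\in\R^n}\int V(x-z)\,d\mu(x).
\end{equation}
For $V(x)=|x|^2$ the best center is $z=\bar x(\mu)$, and one recovers the variance $\Var(\mu)$. On the line, Popoviciu's inequality \cite{Po} states that $\Var(\mu)\le d^2/4$ if $\diam(\spt\mu)\le d$. Lim and McCann \cite[Theorem 1.10]{LM} extended it to all dimensions and to radial $V$. We give a short proof of their theorem, in the following form. Here the vertices of a \emph{regular $n$-simplex of diameter $d$} are $n+1$ points at mutual distance $d$. They lie at distance $r_nd$ from their mean, where
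\[
r_n:=\sqrt{\frac{n}{2n+2}}.
\]

\begin{theorem}[Isodiametric moment bound and its extremizers]\label{T:main}
Let $d>0$ and $V(x)=v(|x|)$, where $v:[0,\infty)\to[0,\infty)$ is convex and strictly increasing. Every $\mu\in\Prob(\R^n)$ with $\diam(\spt\mu)\le d$ satisfies
\begin{equation}\label{bound}
\Var_V(\mu)\le v(r_nd).
\end{equation}
Let $0<\alpha\le\beta$ be the left and right derivatives of $v$ at $r_nd$. Then \eqref{bound} is an equality exactly when $\mu=\sum_{i=0}^n m_i\delta_{x_i}$, where the $x_i$ are the vertices of a regular $n$-simplex of diameter $d$ and
\begin{equation}\label{masses}
\alpha\max_i m_i\le\beta\min_i m_i .
\end{equation}
In particular, the masses $m_i=1/(n+1)$ always give equality, and they are the only ones that do if and only if $v$ is differentiable at $r_nd$.
\end{theorem}

For $V(x)=|x|^p$ with $1\le p<\infty$, the masses must therefore be equal. In \cite{LM} (we refer throughout to the arXiv version) equal masses are asserted without a differentiability hypothesis. The next example shows that the correction \eqref{masses} is needed.

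\begin{example}[A corner permits unequal masses]
Take $n=d=1$, $v(t)=\max\{t,2t-\frac12\}$ and $\mu=\frac13\delta_0+\frac23\delta_1$. For every $z\in\R$,
\[
\int v(|x-z|)\,d\mu(x)\ge\tfrac13(2z-\tfrac12)+\tfrac23(1-z)=\tfrac12=v(r_1),
\]
with equality at $z=\frac12$. Thus $\mu$ saturates \eqref{bound}.
\end{example}

\begin{remark}[Weakly increasing profiles]
Our proof applies unchanged to convex nondecreasing $v$ with $v(r_nd)>v(0)$. If instead $v(r_nd)=v(0)$, then \eqref{bound} follows by considering $v(t)+\epsilon t$ as $\epsilon\downarrow0$, and it is an equality for every admissible $\mu$ because $V\ge v(0)$.
\end{remark}

\subsection{Enclosing balls bound the variance}\ \\

Lim and McCann also bound the variance on a fixed compact set \cite[Theorem 1.1]{LM}, extending an inequality of Bhatia and Davis \cite{BD}. Our proof of Theorem \ref{T:main} does not use this result. We include it because it too can be proved in a few lines, by standard arguments, without the Fenchel--Rockafellar and minimax theorems invoked in \cite{LM}. Let $\varphi_K^{**}$ denote the supremum of all affine functions which lie below $-|x|^2$ on $K$.

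\begin{theorem}[Variance on a given set \cite{LM}]\label{T:balls}
Let $K\subseteq\R^n$ be compact and $\mu\in\Prob(K)$, and put $\bar x=\bar x(\mu)$.

\noindent{\rm(a)} One has $\Var(\mu)\le-|\bar x|^2-\varphi_K^{**}(\bar x)$. When $\bar x$ is interior to the convex hull $\conv(K)$, equality is equivalent to $\mu[\partial B]=1$ for some closed ball $B\supseteq K$.

\noindent{\rm(b)} Let the smallest closed ball $B\supseteq K$ have center $c$ and radius $R$. The maximum of $\Var$ on $\Prob(K)$ is $R^2$, and $\mu$ attains it exactly when $\bar x=c$ and $\mu[\partial B]=1$.
\end{theorem}

The anisotropic version of (b), \cite[Theorem 1.7]{LM}, is neither used nor reproved here.

\subsection{Epilog: relation to earlier proofs}\ \\

The proof of \eqref{bound} in \cite{LM} uses a minimax theorem to place the extremal measures on a sphere, followed by a geometric induction on dimension. Pass \cite{Pa} extended the minimax step to metric spaces. A second proof \cite[Appendix A]{LM2}, written for $V(x)=|x|^2$, starts from the following classical result \cite{Ju}.

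\begin{theorem}[Jung]\label{T:Jung}
The smallest closed ball containing a compact set $K\subseteq\R^n$ of diameter one has radius at most $r_n$. If the radius equals $r_n$, then $K$ contains $n+1$ points at mutual distance one.
\end{theorem}

The shortest earlier route to the moment bound known to us combines this second proof with the contact point proof of Jung's theorem; see \cite{DGK} for background and \cite[Lemma 2]{ABPR} for a recent account with $n=4$. Written out, it has five steps:
\begin{enumerate}
\item[(i)] a separation argument places the center of the smallest enclosing ball in the convex hull of the contact points;
\item[(ii)] Carath\'eodory's theorem selects at most $n+1$ of these points;
\item[(iii)] a quadratic estimate bounds the radius and, in the case of equality, produces a simplex;
\item[(iv)] a further argument excludes other points of the support from the sphere (compare \cite{FMN});
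\item[(v)] optimality of the center in \eqref{VVar} determines the masses.
\end{enumerate}
Our proof consists of the optimality condition behind (v) and one quadratic estimate, Proposition \ref{P:key}. This estimate applies to a reweighting of the given measure, wherever its mass lies. Steps (i), (ii) and (iv) therefore disappear.

The inequality in Proposition \ref{P:key} is a dual form of Jung's inequality, which we prove from scratch. Its proof has precedents. Davies, Lim and McCann \cite[Section 2]{DLM} expand $\iint|x-y|^4$ in terms of the second moment tensor; together with $|x-y|^4\le d^2|x-y|^2$, their formula yields \eqref{bound} for $V(x)=|x|^2$. Arman, Bondarenko, Prymak and Radchenko \cite[Lemma 6]{ABPR} sum the diameter constraint against a nonnegative kernel over the contact points given by (i) and (ii). Multipliers of this kind are familiar from spherical codes \cite{DGS}, and the trace inequality below is the one behind Welch's bound \cite{We}. The step we have not found elsewhere is to build the multiplier from an arbitrary unit vector field of mean zero, rather than from the positions. This is what treats general $V$ without passing to a sphere.

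\subsection{Plan of the paper}\ \\

Section \ref{S:main} contains the whole proof of Theorem \ref{T:main}. Section \ref{S:balls} is a supplement which proves Theorem \ref{T:balls} and recovers Theorem \ref{T:Jung}.

\section{Balanced vector fields and isodiametric moment bounds}\label{S:main}

Throughout this section $r:=r_n$. At an optimal center, the gradient of $V$ has mean zero. We shall absorb its length into the measure, and apply the following proposition to its direction.

\begin{proposition}[Correlation of position with a balanced direction]\label{P:key}
Let $\nu\in\Prob(\R^n)$ satisfy $\diam(\spt\nu)\le1$, and let $u$ be a Borel field of unit vectors with $\int u\,d\nu=0$. Then
\[
a:=\int x\cdot u(x)\,d\nu(x)\le r .
\]
If $a=r$, then $\nu$ is uniform on the vertices of a regular $n$-simplex of diameter one.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{P:key}.}
Translating $\nu$ and $u$ together does not change $a$, so assume $\bar x(\nu)=0$. The $n\times n$ matrix $M:=\int x\,u(x)^T d\nu(x)$ has trace $a$. The kernel $1-u(x)\cdot u(y)$ is nonnegative and has integral one against $\nu\otimes\nu$. Hence
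\begin{equation}\label{chain}
\begin{split}
1&\ge\iint\big(1-u(x)\cdot u(y)\big)\,|x-y|^2\,d\nu(x)\,d\nu(y)\\
&=2\int|x|^2d\nu+2\sum_{j,k}M_{jk}^2
\ \ge\ 2a^2+\frac{2a^2}{n}\ =\ \frac{a^2}{r^2}.
\end{split}
\end{equation}
To evaluate the double integral, expand $|x-y|^2=|x|^2+|y|^2-2x\cdot y$. The terms $x\cdot y$ and $(u(x)\cdot u(y))(|x|^2+|y|^2)$ integrate to zero, while $(u(x)\cdot u(y))(x\cdot y)$ integrates to $\sum M_{jk}^2$. The last inequality is Cauchy--Schwarz, used twice: $a^2\le\int|x|^2d\nu$ and $a^2\le n\sum_jM_{jj}^2$. Thus $a\le r$.

If $a=r$, all of these inequalities are equalities. Then $\int|x|^2d\nu=r^2$, so $\int|x-ru(x)|^2d\nu=0$. Thus $u(x)=x/r$ almost everywhere, and $|x|=r$ on $\spt\nu$. The kernel becomes $|x-y|^2/(2r^2)$, so equality in the first line of \eqref{chain} reads
\[
\iint|x-y|^2\big(1-|x-y|^2\big)\,d\nu(x)\,d\nu(y)=0.
\]
The integrand is continuous and nonnegative on $\spt\nu\times\spt\nu$, so distinct points of $\spt\nu$ are at distance one. Consequently each $x\in\spt\nu$ satisfies
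\[
1-\nu[\{x\}]=\int|x-y|^2d\nu(y)=2r^2=\frac n{n+1}.
\]
Every point of the support has mass $1/(n+1)$, so there are $n+1$ of them.
\QED

We also need the first-order condition for the center in \eqref{VVar}. It is standard (see \cite{RW} for much more general results), and we include a proof to cover nonsmooth $V$.

\begin{lemma}[Subgradients balance at some center]\label{L:balance}
Let $V:\R^n\to[0,\infty)$ be convex with $V(x)\to\infty$ as $|x|\to\infty$, and let $\mu\in\Prob(\R^n)$ have compact support. There exist $z\in\R^n$ and $g\in L^2(\mu;\R^n)$ such that $\int g\,d\mu=0$ and, for $\mu$-a.e.\ $x$,
\begin{equation}\label{subgradient}
V(y)\ge V(x-z)+g(x)\cdot(y-x+z)\qquad\text{for all }y\in\R^n.
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
If $V$ is $C^1$, take $z$ attaining the infimum in \eqref{VVar} and $g(x)=\nabla V(x-z)$. In general, even mollifiers give smooth convex $V_k\ge V$ which converge locally uniformly to $V$. The corresponding $z_k$ are bounded because $V$ tends to infinity, and the $g_k$ are uniformly bounded on $\spt\mu$ because $V$ is locally Lipschitz. Along a subsequence, $z_k\to z$ and $g_k\to g$ weakly in $L^2(\mu)$. Weak limits preserve the zero mean and, for each rational $y$, the almost everywhere inequality \eqref{subgradient}. Continuity extends it to all $y$.
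\QED

\noindent{\bf Proof of Theorem \ref{T:main}.}
Rescale so that $d=1$, and translate $\mu$ so that $z=0$ in Lemma \ref{L:balance}. Write $g=su$, with $s=|g|$ and $u$ a Borel field of unit vectors. Choosing $y=tu(x)$ in \eqref{subgradient} gives, for $\mu$-a.e.\ $x$,
\begin{equation}\label{tangent}
V(x)\le v(t)+s(x)\big(x\cdot u(x)-t\big)\qquad\text{for all }t\ge0 .
\end{equation}
Set $t=r$ and integrate:
\begin{equation}\label{conclusion}
\Var_V(\mu)\le\int V\,d\mu\le v(r)+\int(x\cdot u-r)\,s\,d\mu\le v(r).
\end{equation}
The last step is trivial if $s=0$ a.e. Otherwise it is Proposition \ref{P:key} for $\nu:=s\mu/\int s\,d\mu$, under which $u$ has mean zero. This proves \eqref{bound}.

Suppose equality holds. Then for a.e.\ $x$, \eqref{tangent} is an equality at $t=r$. So $t=r$ minimizes $v(t)-s(x)t$, which means $\alpha\le s(x)\le\beta$. As $\alpha>0$, the measure $\nu$ is defined and has the same null sets as $\mu$. It gives equality in Proposition \ref{P:key}, hence is uniform on the vertices $x_0,\dots,x_n$ of a regular simplex of diameter one. Therefore $\mu=\sum m_i\delta_{x_i}$, with $\kappa:=m_is(x_i)$ independent of $i$. Now $\alpha m_i\le\kappa\le\beta m_i$ for all $i$, which gives \eqref{masses}.

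Conversely, let $\mu=\sum m_i\delta_{x_i}$ live on the vertices of such a simplex and satisfy \eqref{masses}. Center it so that $\sum x_i=0$ and $|x_i|=r$. Choose $\kappa$ between the two sides of \eqref{masses}. Each $\kappa/m_i\in[\alpha,\beta]$ is the slope of a line supporting $v$ at $r$, and $|x_i-z|\ge(x_i-z)\cdot x_i/r=r-z\cdot x_i/r$. So for every $z\in\R^n$,
\[
\sum_i m_i\,v(|x_i-z|)-v(r)\ \ge\ \kappa\sum_i\big(|x_i-z|-r\big)\ \ge\ -\frac\kappa r\,z\cdot\sum_ix_i=0 .
\]
Thus equality holds in \eqref{bound}. Finally, \eqref{masses} forces equal masses if and only if $\alpha=\beta$.
\QED

\begin{remark}[Weak limits are needed only for equality at a corner]
When $v$ is differentiable at $r$, calculus can replace Lemma \ref{L:balance}. The slope $\sigma(t):=(v(t)-v(r))/(t-r)$ then extends continuously to $t=r$, and $\sigma\ge\sigma(0)>0$. Center $\mu$ optimally for the $C^1$ function $W(x):=\int_0^{|x|}t\sigma(t)\,dt$, so that $g(x):=\sigma(|x|)x$ has mean zero. The last step of \eqref{conclusion}, applied to this $g$, gives the second inequality in
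\[
r\int\big(V-v(r)\big)\,d\mu\le\int|x|\,\big(V-v(r)\big)\,d\mu\le0 .
\]
The first holds because its two sides differ by $\int\sigma(|x|)(|x|-r)^2d\mu$. Equality in \eqref{bound} forces $|x|=r$ a.e., so that $\nu=\mu$ is uniform on the vertices of a regular simplex. For arbitrary $v$, the bound \eqref{bound} then follows from the $C^1$ majorants $\int_0^1v(t+\epsilon\theta)\,d\theta$ as $\epsilon\downarrow0$.
\end{remark}

\section{Variance bounds from enclosing balls}\label{S:balls}

Both parts of Theorem \ref{T:balls} come from the parallel axis identity. If the closed ball $B(q,\rho)$ of center $q$ and radius $\rho\ge0$ contains $K$, then each $\mu\in\Prob(K)$ satisfies
\begin{equation}\label{axis}
\rho^2-|\bar x(\mu)-q|^2-\Var(\mu)=\int\big(\rho^2-|x-q|^2\big)\,d\mu(x)\ge0,
\end{equation}
with equality exactly when $\mu[\partial B(q,\rho)]=1$. The variation used in (b) is the usual one from optimal design; see \cite{Au,PWZ} for earlier results linking maximal variance to enclosing balls and ellipsoids.
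\medskip

\noindent{\bf Proof of Theorem \ref{T:balls}.}
(a) Completing the square shows that the affine functions below $-|x|^2$ on $K$ are precisely the functions $|x-q|^2-|x|^2-\rho^2$ with $B(q,\rho)\supseteq K$. Hence
\[
-|\bar x|^2-\varphi_K^{**}(\bar x)=\inf\big\{\rho^2-|\bar x-q|^2 : B(q,\rho)\supseteq K\big\}.
\]
In view of \eqref{axis}, it only remains to see that this infimum is attained when $B(\bar x,\epsilon)\subseteq\conv(K)$ for some $\epsilon>0$. In that case every competitor has $\rho\ge|\bar x-q|+\epsilon$, so $\rho^2-|\bar x-q|^2\ge\epsilon(\rho+|\bar x-q|)$. Minimizing sequences are therefore bounded, and any limit point is a minimizer.

(b) By weak-$*$ compactness, some $\nu$ maximizes $\Var$ on $\Prob(K)$. Define $c:=\bar x(\nu)$ and $R:=\Var(\nu)^{1/2}$. For $x\in K$ and $0<t<1$,
\[
R^2\ge\Var\big((1-t)\nu+t\delta_x\big)=(1-t)R^2+t(1-t)|x-c|^2 .
\]
Thus $(1-t)|x-c|^2\le R^2$, and $t\downarrow0$ gives $K\subseteq B(c,R)$. Applying \eqref{axis} to $\nu$ shows that any ball $B(q,\rho)\supseteq K$ has $\rho^2\ge R^2+|c-q|^2$. So $B(c,R)$ is the unique smallest one. Now \eqref{axis} with $(q,\rho)=(c,R)$ identifies all the maximizers.
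\QED

\subsection{Recovering Jung's theorem}\ \\

Jung's theorem was not used above, and it follows by the deduction given in \cite{LM}.
\medskip

\noindent{\bf Proof of Theorem \ref{T:Jung}.}
Let $R$ be the radius in question. By Theorem \ref{T:balls}(b), some $\nu\in\Prob(K)$ has variance $R^2$. Theorem \ref{T:main} with $v(t)=t^2$ gives $R\le r_n$. If $R=r_n$, it also shows that $\spt\nu\subseteq K$ consists of $n+1$ points at mutual distance one.
\QED

\end{document}
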